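\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Lt}{\widetilde{\Lambda}}

\title{Assumption-Free Logistic Regret in Polynomial Time\\ via Lexicographic Transductive Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential logistic regression in which the $T$ design vectors in $\R^d$ are known in advance, while their order and their labels are adversarial. Qian, Rakhlin and Zhivotovskiy showed that regret $6d\log(eT)$ is achievable with no bound on the design or on the comparator. Their algorithm aggregates $T^{\Theta(d)}$ experts, and the sharper bounds obtained since then do not come with faster algorithms.

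We give a randomized algorithm with assumption-free logarithmic regret whose running time is polynomial in the size of the input, with an exponent independent of $d$. Its regret is $e^{O(\sqrt{d\log(ed)})}\log T$. This is one end of a trade-off. At the other end, for every fixed $\varepsilon>0$, the optimal order $O(d\log T)$ is attained in time $T^{\varepsilon d}$, up to a polynomial factor. We also attain the optimal leading term $d\log T$ in time essentially $T^{d/2}$. The main tool is a random, highly nonuniform prior on the vertices of a hyperplane arrangement. Its posterior is concentrated on a small set in every round, and this set can be found by linear programming. Finally, we show that a factor $e^{\Omega(\sqrt d)}$ is unavoidable for polynomial-time methods that use the underlying optimization oracle as a black box.
\end{abstract}

\section{Introduction}

In transductive online learning, the learner sees all the design vectors before it has to predict any label. For logistic regression the protocol is as follows. The multiset $\{x_1,\ldots,x_T\}\subset\R^d$ is announced, without its order. In round $t$ the learner is shown $x_t$, assigns probabilities $\widehat p_t(\pm1)$ to the two labels, and then observes $y_t\in\{\pm1\}$. With $\sigma(z)=1/(1+e^{-z})$, its regret is
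\[
\Reg=\sum_{t=1}^T-\log\widehat p_t(y_t)-\inf_{\theta\in\R^d}\sum_{t=1}^T-\log\sigma(y_t\ip{x_t}{\theta}).
\]
The infimum is over the whole space. If the design is not announced, sublinear regret against this benchmark is impossible \citep{foster}. The main theorem of \citet{qrz} shows that announcing it is enough to guarantee
\begin{equation}\label{eq:qrz}
\Reg\le 6d\log(eT)
\end{equation}
for every design, order and label sequence.

The worst-case statistical question has since been settled. \citet[Theorem 4.1]{cpz} bound the minimax regret by $\log\sum_{i\le d}\binom Ti\le d\log(eT/d)$, and they show that the leading term is sharp. The remaining weakness of \eqref{eq:qrz} is its computational cost. The algorithm behind it maintains one expert for each way of cutting the design by a slab, and there can be $T^{\Theta(d)}$ of these. The sharp bound is attained by normalized maximum likelihood, whose direct evaluation sums over $2^T$ label sequences. To our knowledge, no algorithm with an exponent independent of $d$ was known to guarantee regret $f(d)\log T$, for any function $f$.

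We give such an algorithm. More generally, for every integer $1\le k\le d$ we obtain
\begin{equation}\label{eq:tradeoff}
\Reg\le 17\,e^{2\kappa}\,d\log T\quad\text{in time }T^{O(d/k)},
\qquad\text{where }\kappa=\min\big\{k,\sqrt{k\log(ed)}\big\}.
\end{equation}
Running times in this introduction omit a fixed polynomial in the bit length of the design. The regret bounds do not depend on the bit length.

\begin{framed}
\noindent Assumption-free logarithmic regret does not require enumerating a cover of the model. The order $d\log T$ of \eqref{eq:qrz} survives when the exponent of the running time is cut to an arbitrarily small fraction of $d$. The logarithmic dependence on $T$ survives when the exponent is cut to an absolute constant.
\end{framed}

These gains have two costs. Our algorithms are randomized, although \eqref{eq:tradeoff} holds with probability $1-2^{-T}$ for all sequences at once. Also, in polynomial time the dependence of the regret on $d$ is subexponential and not linear.

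\subsection{Contributions and structure of the paper}

\begin{itemize}
\item In Section~\ref{sec:tree} we replace $\R^d$ by the vertices of an arrangement of $O(dT\log^2T)$ hyperplanes. The vertices form the leaves of a tree, and one linear program approximates the smallest loss in any subtree.
\item In Section~\ref{sec:main} we introduce lexicographic priors and prove \eqref{eq:tradeoff}, which is our main result (Theorem~\ref{thm:main}).
\item In Section~\ref{sec:sharp} we reduce the constant $6$ in \eqref{eq:qrz} to the optimal $1+o(1)$ for fixed $d$, with running time $T^{d/2+O(1)}$ (Theorem~\ref{thm:sharp}).
\item In Section~\ref{sec:lower} we prove a lower bound in the oracle model in which our search operates. In that model, the exponent $\sqrt{d\log(ed)}$ of the polynomial-time bound cannot be reduced below order $\sqrt d$.
\end{itemize}

\subsection{Review of related literature}

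The closest work is that of \citet{qrz}, from which we take the idea of running exponential weights with a prior built from the whole design. A covering argument with regret of order $d\log T$ is due to \citet{djws}, and our grid of hyperplanes is a version of such a cover. \citet{cpz} also use hyperplane arrangements, in order to bound the Shtarkov sum. \citet{djs} find precise asymptotics of this sum for random designs and growing weights. These papers determine the value of the game and do not address the cost of playing it.

A second line of work assumes that $\|x_t\|\le1$ and $\|\theta\|\le b$. Exponential weights with a log-concave prior then has regret $O(d\log(bT))$ and can be implemented by sampling \citep{kakadeng,foster,dgcz}. In our setting the norm of a good comparator may be exponential in the bit length of the design, and these bounds may exceed $T$. The oracle-efficient transductive algorithms of \citet{kakadekalai} and \citet{cbs} concern bounded losses, and their regret is a power of $T$. For halfspaces with i.i.d.\ data, \citet{dtk} give efficient learners whose sample size does not depend on the bit length. Our order of arrival is adversarial.

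Several of our tools have precedents elsewhere. \citet{hazankoren} combine a random sample of $N$ experts with an optimization oracle to obtain vanishing average regret in time about $\sqrt N$. The estimator in Section~\ref{sec:sharp}, which sums the largest weights exactly and samples the others, is that of \citet{mle}. We thin our grid by the $\varepsilon$-net argument of \citet{hw}. Using randomness to leave few optimal or Pareto-optimal solutions goes back to the isolation lemma \citep{mvv} and to \citet{bv}. Finally, our use of random levels is inspired by the subexponential simplex algorithms of \citet{kalai} and \citet{msw}, where a bound of the form $e^{O(\sqrt{d\log d})}$ also appears. The new ingredient is a fixed prior that turns this kind of randomization into a sparse posterior, and hence into a regret bound for arbitrary labels.

\paragraph{Notation.}
We assume that $T\ge3$ and that the design spans $\R^d$, so that $d\le T$. If it does not span, we delete redundant coordinates. We write $\phi(z)=\log(1+e^{-z})$ and
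\[
L_t(\theta)=\sum_{i\le t}\phi(y_i\ip{x_i}{\theta}),\qquad R=\lceil\log T\rceil,\qquad \Gamma=\lceil15d\log T\rceil\le16d\log T .
\]
In statements about running time, the design is rational with total bit length $\beta\ge T$, and the algorithm may draw uniformly random integers. We use that linear programs are solvable in polynomial time \citep{khachiyan}. The letter $C$ and the $O(\cdot)$ notation refer to absolute constants. By \emph{Chernoff's bound} we mean that a binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

\section{Discretization with Design-Dependent Hyperplanes}\label{sec:tree}

We need a finite set of experts that approximates the best loss on $\R^d$ and also on each of the affine subspaces visited by our search. We obtain it from an arrangement of hyperplanes.

For each nonzero design vector $x$, counted with multiplicity, and each integer $i$ with $|i|\le RT$, consider the hyperplane $\{\theta:\ip x\theta=i/T\}$. Call this indexed family $E_0$. It has $n_0\le3RT^2$ members, and $2n_0+1\le7T^3\le T^5$. Let $E\subseteq E_0$ contain all members with $|i|=RT$, and each other member independently with probability $\min\{1,\Gamma/T\}$. Put $n=|E|$. We say that a hyperplane \emph{separates} two points if they lie strictly on opposite sides of it.

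\begin{lemma}\label{lem:net}
With probability at least $1-2T^{-5d}$, we have $n\le256\,dT\log^2T$, and any two points separated by no member of $E$ are separated by fewer than $T$ members of $E_0$. In this case we call $E$ \emph{good}.
\end{lemma}

\begin{proof}
The set of hyperplanes separating two points is determined by the faces of the arrangement $E_0$ that contain them. An arrangement of $n_0$ hyperplanes has at most $\sum_{i\le d}2^i\binom{n_0}i\le(2n_0+1)^d$ faces, so there are at most $T^{10d}$ such sets. A set with at least $T$ members is missed by $E$ with probability at most $e^{-\Gamma}\le T^{-15d}$. Hence the second property fails with probability at most $T^{-5d}$.

The number of randomly chosen members has mean at most $3R\Gamma T$. By Chernoff's bound, outside an event of probability $e^{-R\Gamma T}\le T^{-5d}$ we have $n\le2T+6R\Gamma T\le8R\Gamma T\le256\,dT\log^2T$.
\end{proof}

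\begin{definition}[Tree of flats]
A \emph{node} of depth $i\in\{0,\ldots,d\}$ is a sequence $u=(e_1,\ldots,e_i)$ of members of $E$ with linearly independent normals. Its \emph{flat} is $F_u=e_1\cap\dots\cap e_i$; the root is the empty sequence and has flat $\R^d$. The children of $u$ are the nodes $ue=(e_1,\ldots,e_i,e)$. A node $v$ of depth $d$ is a \emph{leaf}, and its flat is a single point $\theta_v$.
\end{definition}

The normals of $E$ span $\R^d$, so every node extends to a leaf. The number $N$ of leaves satisfies $N\le n^d\le T^{5d}$. We define
\[
\Lambda_t(u)=\min\{L_t(\theta_v): v\text{ is a leaf extending }u\}.
\]
The next lemma shows that this discrete minimum is easy to approximate.

\begin{lemma}\label{lem:oracle}
Suppose that $E$ is good. For every data sequence, every $t$ and every node $u$,
\begin{equation}\label{eq:round}
\inf_{F_u}L_t\le\Lambda_t(u)\le\inf_{F_u}L_t+3 .
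\end{equation}
Moreover, a number $\Lt_t(u)\in[\Lambda_t(u)-6,\Lambda_t(u)]$ can be computed in time $\beta^{O(1)}$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, fix $\theta\in F_u$. Let $P$ be the polyhedron of points that lie on every member of $E$ containing $\theta$, and in the same closed halfspace as $\theta$ for every other member. Then $\theta\in P\subseteq F_u$. Since the normals of $E$ span $\R^d$, the polyhedron $P$ contains no line.

Let $I=\{i\le t:|\ip{x_i}\theta|\le R\}$ and take $\theta'\in P$. Recall that $E$ contains the hyperplanes $\ip{x_i}{\cdot}=\pm R$ whenever $x_i\neq0$. For $i\in I$ it follows that $|\ip{x_i}{\theta'}|\le R$. Therefore at least $T|\ip{x_i}{\theta-\theta'}|-1$ of the members of $E_0$ attached to $x_i$ separate $\theta$ from $\theta'$. No member of $E$ separates these points and $E$ is good, so
\begin{equation}\label{eq:inner}
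\sum_{i\in I}|\ip{x_i}{\theta-\theta'}|\le2 .
\end{equation}
For $i\le t$ outside $I$, the function $\ip{x_i}{\cdot}$ has constant sign and absolute value at least $R$ on $P$. Hence
\[
A(\theta')=\sum_{i\le t,\ i\notin I}(-y_i\ip{x_i}{\theta'})_+
\]
is linear and nonnegative on $P$, and it attains its minimum over $P$ at a vertex $\theta^\circ$. The function $\phi$ is $1$-Lipschitz, and $0\le\phi(z)-(-z)_+\le e^{-|z|}$. Together with \eqref{eq:inner}, this gives
\[
L_t(\theta^\circ)\le\sum_{i\in I}\phi(y_i\ip{x_i}\theta)+2+A(\theta)+Te^{-R}\le L_t(\theta)+3 .
\]
The members of $E$ through $\theta^\circ$ include the entries of $u$, and their normals span $\R^d$. So $\theta^\circ=\theta_v$ for a leaf $v$ extending $u$, which proves \eqref{eq:round}.

For the last claim, write $\phi(z)=\max_{a\in[0,1]}(H(a)-az)$, where $H$ is the binary entropy. The maximizer is $a^\star=\sigma(-z)$. Using $a$ in its place loses the Bernoulli divergence
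\[
\mathrm{kl}(a\|a^\star)\le\frac{(a-a^\star)^2}{a^\star(1-a^\star)} .
\]
If $a$ is obtained by rounding $a^\star$ away from $1/2$ to a multiple of $1/T$, then $|a-a^\star|\le\min\{a^\star,1-a^\star,1/T\}$, and the loss is at most $2/T$. Now restrict the maximum to these multiples, and replace each $H(a)$ by a rational lower bound with error at most $1/T$. This gives a maximum of $T+1$ rational affine functions that lies between $\phi-3/T$ and $\phi$. Substituting it for $\phi$ in $L_t$ and minimizing over $F_u$ is a linear program of size $\beta^{O(1)}$. Its value $\Lt_t(u)$ lies between $\inf_{F_u}L_t-3$ and $\inf_{F_u}L_t$, and \eqref{eq:round} completes the proof.
\end{proof}

We also record the standard guarantee for exponential weights, in a form that tolerates additive errors. For a prior $\pi$ on the leaves, let
\begin{equation}\label{eq:bayes}
p_t=\frac{\sum_v\pi(v)e^{-L_{t-1}(\theta_v)}\sigma(\ip{x_t}{\theta_v})}{\sum_v\pi(v)e^{-L_{t-1}(\theta_v)}} .
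\end{equation}

\begin{lemma}\label{lem:ew}
Suppose that $E$ is good, and that numbers $p_t'\in[0,1]$ satisfy $|p_t'-p_t|\le2/T$ for all $t$. Then the forecasts
\begin{equation}\label{eq:smooth}
\widehat p_t(1)=\frac{p_t'+2/T}{1+4/T},\qquad\widehat p_t(-1)=\frac{1-p_t'+2/T}{1+4/T}
\end{equation}
have regret at most $\max_v\log(1/\pi(v))+7$.
\end{lemma}

\begin{proof}
The total loss of the forecasts $p_t$ telescopes to $-\log\sum_v\pi(v)e^{-L_T(\theta_v)}$. By \eqref{eq:round} at the root, this is at most $\inf_\theta L_T(\theta)+3+\max_v\log(1/\pi(v))$. Under \eqref{eq:smooth}, each label receives at least $(1+4/T)^{-1}$ times its probability under \eqref{eq:bayes}. This adds at most $4$ to the total loss.
\end{proof}

\section{Logistic Regression with Lexicographic Priors}\label{sec:main}

The uniform prior has small regret by Lemma~\ref{lem:ew}, but it is unclear how to evaluate \eqref{eq:bayes} quickly for it. Lemma~\ref{lem:oracle} gives the best loss in a subtree and says nothing about how many leaves come close to that loss. We avoid this counting problem by changing the prior. Each leaf receives a random \emph{signature}, and a larger signature receives so much more weight that it makes all leaves with smaller signature and no smaller loss negligible.

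The regret will be proportional to the number of possible signatures. The running time will be governed by the number of nodes that tie for the largest signature. We therefore need few signatures that nevertheless break almost all ties.

\subsection{The prior and the main result}

Fix an integer $1\le k\le d$, let $\kappa$ be as in \eqref{eq:tradeoff}, and set
\begin{equation}\label{eq:params}
h=\Big\lceil\sqrt{k/\log(ed)}\Big\rceil,\quad g=\lceil k/h\rceil,\quad j=\lceil d/g\rceil,\quad q=\lceil n^{1/h}\rceil,\quad K=6q\Gamma .
\end{equation}
The positive multiples of $j$ that are smaller than $d$ are called \emph{checkpoints}. There are at most $g-1$ of them.

\begin{definition}[Lexicographic prior]\label{def:prior}
Given $E$, draw the following variables independently.
\begin{itemize}
\item Each hyperplane $e\in E$ receives a \emph{level} $\lambda(e)\in\{0,\ldots,h-1\}$, with $\Pr(\lambda(e)\ge l)=q^{-l}$ for $0\le l<h$.
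\item Each node $u$ whose depth is a checkpoint receives a \emph{mark} $\chi(u)\in\{0,1\}$, equal to $1$ with probability $1/(2K^j)$. All other nodes have $\chi(u)=0$.
\end{itemize}
The \emph{signature} of a node $(e_1,\ldots,e_i)$ is the string $(\lambda_1,\chi_1,\ldots,\lambda_i,\chi_i)$, where
\[
\lambda_a=\min\{\lambda(e_1),\ldots,\lambda(e_a)\},\qquad\chi_a=\chi(e_1,\ldots,e_a).
\]
Call a string of length $2d$ \emph{admissible} if $h-1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ and its marks vanish outside the checkpoints. Number the admissible strings $0,1,\ldots,\Sigma-1$ in increasing lexicographic order, and let $r(v)$ be the number given to the signature of the leaf $v$. The \emph{lexicographic prior} is
\[
\pi(v)\propto\exp(\Gamma\,r(v)).
\]
\end{definition}

Since the levels in a signature are nonincreasing,
\begin{equation}\label{eq:sigma}
\Sigma\le\binom{d+h-1}{h-1}2^{g-1}\le\exp\big((h-1)\log(ed)+k/h\big)\le e^{2\kappa}.
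\end{equation}
For the last step we use that $(h-1)\log(ed)\le\kappa$ and $k/h\le\kappa$. Indeed, if $k\le\log(ed)$, then $h=1$ and $\kappa=k$. Otherwise both terms are at most $\sqrt{k\log(ed)}=\kappa$.

For a node $u$, let $\bar r(u)$ be the largest number given to an admissible string that begins with the signature of $u$. In round $t$, the \emph{score} of a leaf and the \emph{priority} of a node are
\[
s_t(v)=\Gamma r(v)-L_{t-1}(\theta_v),\qquad U_t(u)=\Gamma\bar r(u)-\Lt_{t-1}(u).
\]
The posterior is proportional to $e^{s_t(v)}$, and $U_t(u)\ge s_t(v)$ for every leaf $v$ extending $u$. Algorithm~\ref{alg:main} performs a best-first search with the budget
\[
Q=6(d+1)\,\Sigma\,\Gamma K^{2j}.
\]

\begin{algorithm}[ht]
\caption{Exponential weights with a lexicographic prior}\label{alg:main}
\begin{algorithmic}
\Require The unordered design and an integer $1\le k\le d$.
\State Draw $E$ and the levels. Draw each mark when it is first needed, and store it.
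\For{$t=1,\ldots,T$}
\State Receive $x_t$. Set $S=\emptyset$ and start a queue containing only the root.
\While{the queue is nonempty and fewer than $Q$ nodes have been removed}
\State Remove a node $u$ of largest priority $U_t(u)$, breaking ties by a fixed rule.
\State If $u$ is a leaf, add it to $S$. Otherwise insert all its children into the queue.
\EndWhile
\State Evaluate \eqref{eq:bayes} with both sums restricted to $S$, using $1/2$ if $S$ is empty.
\State Let $p_t'\in\{0,1/T,\ldots,1\}$ be within $1/T$ of this value.
\State Predict by \eqref{eq:smooth} and observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The final learner runs $m=\lceil T\log_2(4T)\rceil$ independent copies of Algorithm~\ref{alg:main}. It averages their forecasts, weighting each copy by the probability it has given to the labels so far. In the trivial regime $\log T<\kappa$, it predicts $1/2$ instead. In the analysis we regard all marks as drawn in advance, which does not change the law of any interaction.

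\begin{theorem}\label{thm:main}
Fix any design and any integer $1\le k\le d$, and let $\kappa=\min\{k,\sqrt{k\log(ed)}\}$. With probability at least $1-2^{-T}$, the learner just described satisfies
\[
\Reg\le17\,e^{2\kappa}\,d\log T
\]
simultaneously for all orders of the design and all label sequences. Its running time is always at most $T^{Cd/k}\beta^{C}$.
\end{theorem}

Because the guarantee is simultaneous, it covers adaptive adversaries. We point out three special cases.
\begin{enumerate}
\item The choice $k=d$ gives a polynomial-time algorithm with regret $e^{O(\sqrt{d\log(ed)})}\log T$.
\item For $\varepsilon\in(0,1)$, the choice $k=\min\{d,\lceil C/\varepsilon\rceil\}$ gives regret $e^{O(1/\varepsilon)}d\log T$ in time $T^{\varepsilon d}\beta^{O(1)}$.
\item If the labels are strictly linearly separable, then $\inf_\theta L_T(\theta)=0$. Whenever the more probable label is wrong, the learner loses at least $\log2$. Halfspaces can thus be learned transductively in polynomial time with $e^{O(\sqrt{d\log(ed)})}\log T$ mistakes, whatever the margin and the bit length.
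\end{enumerate}

The proof has three steps. We first bound the number of ties for the largest signature in a fixed family of nodes. We then apply this bound to the sublevel sets of $\Lambda_{t-1}$, to show that the search captures almost all of the posterior. Finally, the independent copies make the guarantee uniform over sequences.

\subsection{Few nodes share the largest signature}

Call a nonempty family $\cA$ of nodes \emph{pure} if it has the following two properties.
\begin{itemize}
\item[(P1)] If $u\in\cA$ and every entry of a node $w$ occurs in $u$, then $w\in\cA$.
\item[(P2)] Every node of $\cA$ that is not a leaf has a child in $\cA$.
\end{itemize}
Every nonempty sublevel set $\{u:\Lambda_t(u)\le c\}$ is pure. Property (P2) follows from the definition of $\Lambda_t$, and (P1) holds because reordering a leaf does not change its point. Property (P1) is stronger than closure under prefixes, and it is the reason why nonincreasing levels suffice.

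\begin{lemma}\label{lem:isolation}
Fix $E$ and a pure family $\cA$. Let $W_i$ be the set of nodes of depth $i$ in $\cA$ that have the largest signature among such nodes. With probability at least $1-T^{-8d}$ over the levels and marks,
\[
|W_i|\le6\Gamma K^{2j}\qquad\text{for all }0\le i\le d .
\]
\end{lemma}

\begin{proof}
For $i\ge1$, let $W_i'$ be the set of nodes of depth $i$ in $\cA$ whose signature is largest when the last mark $\chi_i$ is ignored. Then $W_i$ consists of the nodes of $W_i'$ with mark $1$ if there are any, and $W_i=W_i'$ otherwise. By (P2), some node of $W_{i-1}$ has a child in $\cA$. Hence the parent of every node of $W_i'$ lies in $W_{i-1}$. By induction, the prefix of length $a$ of a node of $W_i$ lies in $W_a$.

\emph{Step 1: ties between levels.} For a node $u\in\cA$ that is not a leaf, put $A_u=\{e:ue\in\cA\}$. This set does not depend on the levels or marks. Let $A_u^{\max}$ be the set of its elements of largest level. We claim that
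\begin{equation}\label{eq:ties}
\Pr(|A_u^{\max}|>K)\le he^{-\Gamma}.
\end{equation}
For $l<h-1$, condition on the set of elements of $A_u$ with level at least $l$. If there are more than $K$ of them, the probability that none has level at least $l+1$ is at most $e^{-K/q}\le e^{-\Gamma}$. The number of elements of level $h-1$ is binomial with mean at most $nq^{1-h}\le q\le K/2$. By Chernoff's bound, it exceeds $K$ with probability at most $e^{-K/6}\le e^{-\Gamma}$. Summing over the $h$ possible values of the largest level proves \eqref{eq:ties}.

\emph{Step 2: growth in one step.} Let $u=(e_1,\ldots,e_{i-1})\in W_{i-1}$ and $e\in A_u$. We claim that $\lambda(e)\le\lambda(e_a)$ for all $a<i$. Otherwise, let $a$ be the first index with $\lambda(e_a)<\lambda(e)$. By (P1), the node $(e_1,\ldots,e_{a-1},e)$ belongs to $\cA$. Its signature agrees with that of $(e_1,\ldots,e_a)$ in the first $2(a-1)$ places. In the next place it has $\lambda(e)$, whereas $(e_1,\ldots,e_a)$ has the smaller value $\lambda(e_a)$. This contradicts $(e_1,\ldots,e_a)\in W_a$.

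It follows that the entry $\lambda_i$ in the signature of $ue$ equals $\lambda(e)$. So $ue$ can lie in $W_i'$ only if $e\in A_u^{\max}$. If none of the events in \eqref{eq:ties} occurs, we conclude that
\begin{equation}\label{eq:growth}
|W_i|\le|W_i'|\le K|W_{i-1}|\qquad\text{for all }i\ge1 .
\end{equation}

\emph{Step 3: checkpoints.} Put $M=6\Gamma K^j$ and let $i$ be a checkpoint. The set $W_i'$ is determined by the levels and by the marks at smaller depths. Condition on these, and suppose that $|W_i'|\le MK^j$. The number of nodes of $W_i'$ with mark $1$ has mean at most $M/2$, so it exceeds $M$ with probability at most $e^{-M/6}\le e^{-\Gamma}$. If $|W_i'|>M$, then the probability that no node has mark $1$ is at most $e^{-M/(2K^j)}\le e^{-\Gamma}$. Therefore
\begin{equation}\label{eq:check}
\Pr\big(|W_i'|\le MK^j\text{ and }|W_i|>M\big)\le2e^{-\Gamma}.
\end{equation}

Suppose that none of the events in \eqref{eq:ties} and \eqref{eq:check} occurs. We have $|W_0|=1$, and every positive depth is at most $j$ steps after the previous checkpoint or the root. By \eqref{eq:growth} and induction, $|W_i'|\le MK^j$ at every depth and $|W_i|\le M$ at every checkpoint. This is the required bound.

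There are at most $n^d\le T^{5d}$ nodes that are not leaves, and $h\le d\le T$. The excluded events therefore have total probability at most $(hT^{5d}+2d)e^{-\Gamma}\le T^{7d}e^{-\Gamma}\le T^{-8d}$.
\end{proof}

\subsection{The search captures the posterior}

\begin{lemma}\label{lem:search}
Fix a good $E$, an order of the design and a label sequence. With probability at least $1-T^{-2d}$ over the levels and marks, Algorithm~\ref{alg:main} satisfies $|p_t'-p_t|\le2/T$ in every round, where $p_t$ is given by \eqref{eq:bayes} with the lexicographic prior.
\end{lemma}

\begin{proof}
Each function $\Lambda_{t-1}$ takes at most $N\le T^{5d}$ values. So there are at most $T^{6d}$ nonempty families of the form $\{u:\Lambda_{t-1}(u)\le c\}$. They are pure, and they do not depend on the levels or marks. With probability at least $1-T^{-2d}$, the conclusion of Lemma~\ref{lem:isolation} holds for all of them. We work on this event, fix a round, and drop the time indices.

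Call a node $u$ \emph{dominated} if some node $w$ of the same depth has a strictly larger signature and $\Lambda(w)\le\Lambda(u)$. We first count the undominated nodes. Among those with a given depth $i$ and a given signature, let $u$ maximize $\Lambda$. Since $u$ is undominated, its signature is the largest one at depth $i$ in the family $\{w:\Lambda(w)\le\Lambda(u)\}$. All the undominated nodes with this depth and signature therefore lie in the set $W_i$ of that family. There are $d+1$ depths and at most $\Sigma$ signatures at each depth. Hence at most $Q$ nodes are undominated.

Let $s^\star=\max_vs(v)$ and $\tau=s^\star-6d\log T$. Suppose that $w$ dominates $u$, and let $v$ be a leaf extending $w$ with $L(\theta_v)=\Lambda(w)$. Then $r(v)\ge\bar r(u)+1$. By Lemma~\ref{lem:oracle},
\[
s^\star\ge s(v)\ge\Gamma(\bar r(u)+1)-\Lambda(u)\ge U(u)+\Gamma-6 .
\]
Since $\Gamma-6>6d\log T$, every dominated node has priority below $\tau$. Thus at most $Q$ nodes have priority at least $\tau$.

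Now let $v$ be a leaf with $s(v)\ge\tau$. Every prefix of $v$, including $v$ itself, has priority at least $\tau$. Until $v$ is removed, one of these prefixes is in the queue. So every node removed up to and including $v$ has priority at least $\tau$. No node is removed twice in a round, and therefore $v$ enters $S$ within the budget.

The leaves outside $S$ thus have total posterior mass at most $Ne^{\tau-s^\star}\le T^{-d}\le1/T$. Restricting \eqref{eq:bayes} to $S$ changes it by at most $1/T$, and the rounding adds at most $1/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\log T<\kappa$, predicting $1/2$ has regret at most $T\log2\le e^\kappa$. Assume from now on that $\kappa\le\log T$.

\emph{Regret.} Fix an order and a label sequence. By Lemmas~\ref{lem:net} and~\ref{lem:search}, a given copy satisfies the hypotheses of Lemma~\ref{lem:ew} with probability at least $1-2T^{-5d}-T^{-2d}\ge1/2$. Every leaf has $\pi(v)\ge e^{-\Gamma(\Sigma-1)}/N$, so such a copy has regret at most
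\[
\Gamma(\Sigma-1)+5d\log T+7\le\Gamma\Sigma .
\]
There are at most $(2T)^T$ choices of the order and the labels. The probability that all $m$ copies fail on one of them is at most $(2T)^T2^{-m}\le2^{-T}$. Averaging over the copies loses at most $\log m\le3\log T$ relative to the best one. By \eqref{eq:sigma} and $\kappa\ge1$,
\[
\Reg\le\Gamma\Sigma+3\log T\le17\,e^{2\kappa}d\log T .
\]

\emph{Running time.} We first show that $K^h=T^{O(1)}$. Since $q\le2n^{1/h}$, we have $K^h\le(12\Gamma)^hT^5$, and
\[
h\log(12\Gamma)=O\big(h\log(ed)+h\log\log T\big).
\]
The first term is at most $\kappa+\log(ed)=O(\log T)$. For the second, the inequality $\log z\le\log h+z/h$ at $z=\log T$ gives $h\log\log T\le h\log h+\log T$, which is $O(\log T)$ because $h\le d$.

Next, $j/h\le d/(gh)+1\le2d/k$, so $K^{2j}=T^{O(d/k)}$. Also $\Sigma\le e^{2\kappa}\le T^2$. Hence $Q=T^{O(d/k)}$, and the admissible strings can be listed explicitly.

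Over all copies and rounds, the learner processes at most $mTQ(n+1)$ nodes. Each needs a rank test and one linear program. For a leaf $v$, the point $\theta_v$ solves a rational linear system, and $s_t(v)$ can be computed to absolute accuracy $T^{-C}$ in time $\beta^{O(1)}$. After subtracting the largest score in $S$, we can evaluate the restricted ratio \eqref{eq:bayes} to the required accuracy at polynomial cost per leaf. The forecasts of the copies are rationals with $O(\log T)$ bits, so their weighted average can be computed exactly. The total time is $T^{O(d/k)}\beta^{O(1)}$.
\end{proof}

\section{The Optimal Leading Constant}\label{sec:sharp}

The nonuniformity of the lexicographic prior costs a constant factor in the regret even for bounded $k$. If we allow the square root of the cost of enumeration, we can keep the uniform prior. We adapt the estimator of \citet{mle} to the approximate oracle of Lemma~\ref{lem:oracle}.

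\begin{theorem}\label{thm:sharp}
Let $\bar n=256\,dT\log^2T$. There is a randomized learner with running time $\bar n^{d/2}\beta^{O(1)}$ such that, for every design and every adaptive adversary, with probability at least $1-1/T$,
\[
\Reg\le d\log\bar n+7 .
\]
\end{theorem}

For fixed $d$ this is regret $(1+o(1))\,d\log T$ in time $T^{d/2}\beta^{O(1)}$. The leading term matches the worst-case minimax regret \citep[Section 4.1]{cpz}.

\begin{proof}
Draw $E$, and predict $1/2$ throughout if $n>\bar n$. In the analysis we assume that $E$ is good. We approximate \eqref{eq:bayes} for the uniform prior. Fix a round $t$ and condition on the past and on $x_t$. Put $w(v)=e^{-L_{t-1}(\theta_v)}$, $Z=\sum_vw(v)$ and $M=\lceil n^{d/2}\rceil$.

Start from the root. At each depth, generate all children of the retained nodes and retain the $M$ with the smallest values of $\Lt_{t-1}$, or all of them if there are fewer. Let $S$ be the set of retained leaves. If a leaf $v$ is not in $S$, one of its prefixes was discarded in favor of $M$ nodes of the same depth, each with $\Lt_{t-1}\le L_{t-1}(\theta_v)$. By Lemma~\ref{lem:oracle}, these nodes extend to $M$ distinct leaves with loss at most $L_{t-1}(\theta_v)+6$. Consequently,
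\begin{equation}\label{eq:light}
w(v)\le e^6Z/M\qquad\text{for every leaf }v\notin S .
\end{equation}

Let $f$ be either the constant $1$ or the function $v\mapsto\sigma(\ip{x_t}{\theta_v})$. Draw $V$ uniformly from $E^d$. Let $Y=n^dw(V)f(V)$ if $V$ is a leaf outside $S$, and $Y=0$ otherwise. Then $\mathbb EY=\sum_{v\notin S}w(v)f(v)\le Z$. By \eqref{eq:light} we have $0\le Y\le e^6MZ$, so $Y$ has variance at most $e^6MZ^2$.

Add the average of $\lceil e^6\rceil MT^7$ fresh copies of $Y$ to $\sum_{v\in S}w(v)f(v)$. By Chebyshev's inequality, the result is within $Z/T^2$ of $\sum_vw(v)f(v)$, except with probability $T^{-3}$. When both estimates are accurate, their ratio is within $2/(T^2-1)\le1/T$ of $p_t$. We clip the ratio to $[0,1]$, evaluate it to accuracy $1/T$ as in the proof of Theorem~\ref{thm:main}, and use it as $p_t'$ in \eqref{eq:smooth}.

The total failure probability is at most $2T^{-5d}+2T^{-2}\le1/T$. Outside this event, Lemma~\ref{lem:ew} gives $\Reg\le\log N+7\le d\log\bar n+7$. Each round solves at most $dnM$ linear programs and processes $O(MT^7)$ samples, which gives the stated running time.
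\end{proof}

\section{A Lower Bound for Oracle-Based Methods}\label{sec:lower}

Algorithm~\ref{alg:main} learns about the experts in two ways. It asks for the best loss among the experts that use given hyperplanes, and it asks for the forecasts of individual experts. We now show that polynomially many such questions cannot give a polynomial dependence on $d$.

In the \emph{oracle model}, the experts are the $d$-element subsets of a set $E$ with $|E|=T$. An instance fixes $T$ binary labels and the forecast of every expert in every round. The loss is logarithmic and may be infinite. A query is a set $I\subseteq E$ with $|I|\le d$. The answer is the smallest cumulative loss so far among the experts containing $I$, together with the current forecast of $I$ if $|I|=d$.

\begin{proposition}\label{prop:lower}
Fix an integer $c\ge1$. For infinitely many $d$ there is a horizon $T$ such that every randomized learner making at most $T^c$ queries has expected regret at least $\exp\big(\tfrac14\sqrt{d/c}\big)\log T$ on some instance of the oracle model.
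\end{proposition}

This is a limitation of the method. It is not a hardness result for logistic regression, where an algorithm may use further geometric information.

\begin{proof}
Take an integer $h\ge2$ and set $j=4ch$, $d=hj$ and $T=d^{2h+1}$. Let $\omega_1<\dots<\omega_P$ be the words with $h$ letters $\mathsf a$ and $h$ letters $\mathsf b$, in lexicographic order with $\mathsf a<\mathsf b$. Then $2^h\le P\le4^h\le T/2$.

\emph{A random instance.} Attach a set $E_p$ to every prefix $p$ of these words. Let $E_\emptyset=E$ and $E_{p\mathsf a}=E_p$. Let $E_{p\mathsf b}$ be a uniformly random subset of $E_p$ of size $|E_p|/d^2$, drawn with fresh randomness. Each of these sets has at least $d$ elements. Let $\cF_i$ be the family of experts that are disjoint unions of $h$ blocks of size $j$, with one block inside $E_p$ for each prefix $p\mathsf a$ of $\omega_i$. Put $\cG_i=\bigcup_{l\ge i}\cF_l$, and note that $\cF_1$ contains all experts.

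The game has $P-1$ phases of two rounds each. The labels in phase $i$ are $(\xi_i,1)$, where the $\xi_i$ are independent fair signs. In this phase, the experts in $\cG_{i+1}$ predict the correct labels with certainty, and all other experts predict $(1,-1)$ with certainty. In the rounds after the last phase, all experts are correct. At the start of phase $i$, the experts in $\cG_i$ therefore have loss zero and the others have infinite loss. The experts in $\cF_P$ never lose, so the regret equals the loss of the learner.

\emph{What a query reveals.} Fix $i<P$. Call a set $E_{p\mathsf b}$ \emph{hidden} if it is defined and $p\mathsf a$ is a prefix of $\omega_i$. There are at most $h$ hidden sets. Call a query a \emph{hit} if it has at least $j$ elements in some hidden set.

Suppose that $I$ is not a hit and that $I\subseteq B\in\cF_l$ with $l>i$. We claim that $I\ne B$ and that $I$ is contained in a member of $\cF_i$. Let $p$ be the longest common prefix of $\omega_i$ and $\omega_l$. These words continue with $\mathsf a$ and $\mathsf b$, respectively. The expert $B$ has at least one block attached to a letter after $p$, and all such blocks lie in the hidden set $E_{p\mathsf b}\subseteq E_p$. Hence $I\neq B$, and fewer than $j$ elements of $I$ lie in these blocks. Keep the earlier blocks of $B$, and place those elements in the block that $\omega_i$ attaches to $p\mathsf a$. We can fill this block and the later ones with unused elements, since every set has at least $d$ elements. This proves the claim.

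It follows that, until the label $\xi_i$ is revealed, a query that is not a hit gets the answer it would get if all $\cF_l$ with $l>i$ were empty.

\emph{The loss in phase $i$.} Condition on the learner's randomness, on $\xi_1,\ldots,\xi_{i-1}$, and on the sets attached to the prefixes of $\omega_1,\ldots,\omega_i$. This determines the run of the learner on the instance with the later families emptied, up to and including its first forecast in phase $i$. Each hidden set is still a uniform subset of its parent. The probability that this run contains a hit is therefore at most
\[
T^c\,h\binom djd^{-2j}\le h\,d^{\,c(2h+1)-j}\le\frac12 .
\]
This event is independent of $\xi_i$. On its complement, the true run makes the same forecast, which does not depend on $\xi_i$. So the expected loss in phase $i$ is at least $\frac12\log2$.

Summing over the phases, some instance has expected regret at least $\frac12(2^h-1)\log2$. Since $h=\frac12\sqrt{d/c}$ and $\log T=(2h+1)\log d$, this exceeds the stated bound for all large $h$.
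\end{proof}

\section{Directions for Future Research}

We close with three questions left open by these results.
\begin{itemize}
\item In the oracle model, the exponents in Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} differ by a factor of order $\sqrt{\log d}$. The loss comes from \eqref{eq:sigma}, because a signature records the exact depth at which each level drops. Do coarser signatures give regret $e^{O(\sqrt d)}\log T$ in polynomial time?
\item Our search restarts in every round, and its polynomial running time has a large degree. In fixed dimension, is assumption-free regret $O(\log T)$ attainable in almost linear time?
\item The algorithm of \citet{qrz} uses no randomness in choosing its experts. We do not know whether the levels and marks in Definition~\ref{def:prior} can be chosen deterministically within the same running time.
\end{itemize}

\end{document}
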